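# NONNEGATIVE HISTOSPLINES WITH EQUI-SPACED OR ORDER STATISTIC KNOTS

Claude

*Autonomous unpublished manuscript*

The histospline of order $r$ minimizes $\int_0^1(g^{(r)})^2$ among the functions that give each of $N$ cells its observed relative frequency. It can be negative. We determine what happens statistically when the constraint $g\ge0$ is added.

With equi-spaced knots the constraint costs at most a constant factor in the maximum error, for every sample. If $f^{(m)}\in\mathcal L_p$, $1/p<m\le 2r+1$, and $N$ is suitably chosen, the mean square error at an interior point is
$$O\big(n^{-(2m-2/p)/(2m+1-2/p)}\big).$$
For $m\le r$ this holds uniformly up to the end points.

With knots at sample quantiles, $N\to\infty$ and $N\log n/n\to0$, the constraint brings a gain. The constrained estimate is strongly consistent, almost everywhere and in $\mathcal L_1$, for every density on $[0,1]$. The unconstrained estimate is strongly consistent almost everywhere on $\{f>0\}$ if $\int f\log^+f<\infty$. This condition is sharp: given the sequence $N$, every density violating it has a rearrangement for which that estimate diverges almost everywhere on the support.

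## 1. Introduction

This paper concerns the histospline of Boneva, Kendall and Stefanov [1] and the effect of requiring it to be a probability density. Let $F_n$ be the sample cdf of $n$ independent observations from a density $f$ on $[0,1]$, with cdf $F$. Fix an integer $r\ge1$ and knots $0=t_0<\dots<t_N=1$, $N\ge r$. Put $I_j=[t_j,t_{j+1}]$ and $y_j=F_n(t_{j+1})-F_n(t_j)$.

Write $W_p^{(m)}$, $1\le p\le\infty$, for the Sobolev space of functions on $[0,1]$ with $m$th derivative in $\mathcal L_p$. The histospline $\hat f_n$ is the element of $W_2^{(r)}$ that minimizes
$$\int_0^1(g^{(r)}(x))^2\,dx \tag{1.1}$$
subject to
$$\int_{I_j}g(x)\,dx=y_j,\qquad j=0,\dots,N-1. \tag{1.2}$$
It is the derivative of the natural spline of degree $2r+1$ that interpolates $F_n$ at the knots. The case $r=1$ is that of [1]. The *nonnegative histospline* $\tilde f_n$ minimizes (1.1) subject to (1.2) and
$$g\ge0. \tag{1.3}$$

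Let $W_p^{(m)}(M)$ be the set of densities in $W_p^{(m)}$ with $\|f^{(m)}\|_p\le M$, and put $\sigma=m-1/p$. Wahba [16] took $r=1$, equi-spaced knots and estimated end values. For $m=1,2,3$ and certain $p$, she showed that the resulting estimate $f_n$ satisfies
$$\sup_{f\in W_p^{(m)}(M)}E(f_n(x)-f(x))^2\le Dn^{-2\sigma/(2\sigma+1)}. \tag{1.4}$$
No estimate has a better exponent [15]. The lemmas of [16] were written so as to allow order statistics as knots, and that case was studied for smooth densities in [17].

We ask what (1.3) does to the estimate. One might expect harm, since $\tilde f_n$ is a nonlinear function of all the cell frequencies and must vanish identically on every empty cell. There are three answers, each valid for every $r$.

First, with equi-spaced knots the constraint costs only a constant. The error of $\tilde f_n$ at $x$ is at most a fixed multiple of an exponentially weighted maximum of the errors of $\hat f_n$. For $\sigma>0$ and suitable $N$, the estimate $\tilde f_n$ satisfies (1.4) at interior points if $m\le2r+1$, and on all of $[0,1]$ if $m\le r$ (Theorem 1). The density need not be bounded away from zero.

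For the other two answers, take $N=N_n$ and the order statistic knots
$$t_j=X_{(\lceil jn/N\rceil)}\quad(0<j<N),\qquad N\to\infty,\qquad \frac{N\log n}{n}\to0. \tag{1.5}$$

Second, $\tilde f_n$ is then strongly consistent for every density, almost everywhere and in $\mathcal L_1$. At an interior point near which $f$ is positive and smooth, it attains in probability the rate in (1.4), for $\sigma>0$, $m\le2r+1$ and suitable $N$. Nothing is assumed about $f$ elsewhere (Theorem 2).

Third, $\hat f_n$ is not consistent for every density, and the dividing line is finite entropy. A density $f$ satisfies $\int f\log^+f<\infty$ if and only if $\hat f_n$ is strongly consistent almost everywhere on $\{f^*>0\}$ under every rearrangement $f^*$ of $f$ (Theorem 3). For $r=1$ we also exhibit a decreasing density, analytic on $(0,1]$, for which $\hat f_n$ blows up in every cell.

We leave the ends free throughout, because the estimated end values of [16] may be incompatible with (1.3). Our constants are not explicit.

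The constrained estimate itself is not new. Tobler [13] proposed it for bivariate data, and Dyn and Wong [4] characterized the solution. In one dimension it is the derivative of the smoothest monotone interpolant, studied by Hornung [8]. Utreras [14] gave global error bounds for exact data in the cubic case. A global bound in the norm (1.1) does not give (1.4), because it collects the noise from all $N$ cells. We know of no pointwise statistical theory for $\tilde f_n$.

Related results concern other procedures. Gajek's correction [5] makes an estimate nonnegative, but preserves neither smoothness nor (1.2). Wang and Shen [18] prove uniform bounds for shape-constrained regression splines with fixed knots. Jiang and Luli [9] treat monotone interpolation with a uniform bound on curvature. Histograms with knots (1.5) are consistent in $\mathcal L_1$ for every density; see Lugosi and Nobel [10]. Orthogonal projections onto splines converge almost everywhere for every integrable function as the mesh tends to zero (Passenbrunner and Shadrin [11]). Theorem 3 shows that histosplines behave differently from both. For the deterministic theory of linear spline interpolation of higher degree, see [12].

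## 2. Form of the estimates, and outline of the proofs

We first regard the knots and the numbers $y_j\ge0$ as arbitrary. Write $s$ for the solution of (1.1)–(1.2) and $u$ for the solution of (1.1)–(1.3). Call $d_j=y_j/|I_j|$ the *height* of the cell $I_j$. Let $\bar g_j$ be the mean of $g$ over $I_j$, and put
$$g_-=\max(-g,0),\qquad |g|_J=\sup_J|g|,\qquad \|g\|_J^2=\sum_{\nu=0}^r\int_J(g^{(\nu)})^2 .$$
Unless otherwise stated, $C$ and $c$ are positive constants depending only on $r$.

Both solutions exist and are unique. Indeed, $\int(g^{(r)})^2+\sum_j\bar g_j^2$ is the square of an equivalent Hilbert norm on $W_2^{(r)}$. The feasible sets are closed and convex, and they contain a sum of nonnegative bumps, one in each cell.

Let $\mathcal S$ be the space of $C^{2r-1}$ functions that are polynomials of degree at most $2r$ on each cell. We call $P\in\mathcal S$ *natural* if $P^{(r)},\dots,P^{(2r-1)}$ vanish at $t_0$ and $t_N$. The function $s$ is natural, as is every polynomial of degree less than $r$. In general $u\notin\mathcal S$.

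Given $h>0$, call a cell *regular* if $h/2\le|I_j|\le2h$. A dilation of the axis that keeps the heights fixed carries solutions to solutions, so in local arguments we may take $h=1$. If $J$ is then a union of between $r$ and $2r+3$ consecutive regular cells,
$$|g|_J^2+\|g\|_J^2\le C\int_J(g^{(r)})^2+C\max_{I_j\subset J}\bar g_j^2 . \tag{2.1}$$
If $J$ is any interval, of length $\lambda$, and $0\le\nu\le r$, then
$$\lambda^{2\nu-2r}\int_J(g^{(\nu)})^2\le C\int_J(g^{(r)})^2+C\lambda^{-2r-1}\Big(\int_J|g|\Big)^2 . \tag{2.2}$$
Both follow by subtracting a Taylor polynomial of degree $r-1$ and using the equivalence of norms on polynomials. For (2.1), note that the cell means determine a primitive at $r+1$ separated points.

For the knots (1.5), put $p_j=\int_{I_j}f$. With probability one,
$$\max_j|Ny_j-1|\to0,\qquad \max_j|Np_j-1|\to0 . \tag{2.3}$$
The first statement is immediate. For the second, $p_j$ is distributed as a uniform order statistic of rank $n/N+O(1)$. The binomial Chernoff bound gives $\Pr(|Np_j-1|>\delta)\le2\exp(-c_\delta n/N)$ for large $n$, and the Borel–Cantelli lemma applies.

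Theorems 1 and 2 rest on two facts about $u$. The first is that, for $P\in\mathcal S$, the energy of $u-P$ on a window of cells is at most a fixed fraction of its energy on a slightly larger window, up to the misfit of $P$. This is Widman's hole-filling device [19], which Matveev used for linear variational splines; see [7]. The new difficulty is to build a competitor that respects both (1.2) and (1.3) where the density is small. Lemmas 1 and 2 do this.

The second fact is that $u$ is bounded on a cell by the heights of that cell and its two neighbors, provided these three are regular (Lemma 3). No other knots or data enter the bound.

For $s$ the second fact fails. A cell of height $d$ can influence $s$ over about $\log d$ cells. With knots (1.5), the proportion of cells so influenced is governed by $N^{-1}\sum\log^+d_j$, a discrete entropy. This leads to Theorem 3.

## 3. Proofs of the main theorems

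### 3.1. Local bounds for the constrained solution

In Lemmas 1–3 we take $h=1$. Their proofs are in the Appendix.

**LEMMA 1.** *Let $J$ be a union of consecutive regular cells. Suppose that $P\in\mathcal S$ is nonnegative on $J$, and that $|d_j-\bar P_j|\le\varepsilon$ for $I_j\subset J$. Then there is a nonnegative $v\in W_2^{(r)}(J)$ such that $\int_{I_j}v=y_j$ and $\|v-P\|_{I_j}\le C\varepsilon$ for all $I_j\subset J$.*

**LEMMA 2.** *Let $J$ be the union of two adjacent regular cells $I$ and $I'$, and let $P\in\mathcal S$ be nonnegative on $J$. Let $g,v\in W_2^{(r)}(J)$ be nonnegative, with $\int_Ig=\int_Iv$ and $\int_{I'}g=\int_{I'}v$. Then there is a nonnegative $w\in W_2^{(r)}(J)$ with the same two integrals, equal to $g$ near the outer end of $I$ and to $v$ near the outer end of $I'$, such that*
$$\|w-P\|_J\le C(\|g-P\|_J+\|v-P\|_J).$$

**LEMMA 3.** *If the cells $I_{j-1},I_j,I_{j+1}$ exist and are regular, then*
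$$|u|_{I_j}+\|u\|_{I_j}\le C(d_{j-1}+d_j+d_{j+1}).$$

For $P\in\mathcal S$, measure the failure of (1.2) and (1.3) on $I_j$ by
$$e_j=|d_j-\bar P_j|+|P_-|_{I_j}.$$

**PROPOSITION 1.** *There is $\theta\in(0,1)$, depending only on $r$, such that the following hold for every $h>0$, every $P\in\mathcal S$ and every $i$.*

(a) *If all cells are regular and $P$ is natural, then*
$$|u-P|_{I_i}\le C\max_j\theta^{|j-i|}e_j .$$

(b) *If $R\ge r+2$ and the cells $I_{i-R},\dots,I_{i+R}$ exist and are regular, then*
$$|u-P|_{I_i}\le C\max_{|j-i|\le R}\theta^{|j-i|}e_j+C\theta^R\max_{|j-i|\le R}\big(d_j+|P|_{I_j}\big).$$

**PROOF.** Take $h=1$ and $\ell=r+1$. Let $J_k$ be the union of the existing cells $I_j$ with $|j-i|\le k$, and put
$$E_k=\int_{J_k}\big((u-P)^{(r)}\big)^2,\qquad \varepsilon_k=\max_{I_j\subset J_k}e_j .$$
We claim that, for some $\vartheta=\vartheta(r)\in(0,1)$,
$$E_k\le\vartheta E_{k+\ell}+C(k+1)\varepsilon_{k+\ell}^2 . \tag{3.1}$$
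Here $k\ge0$ is arbitrary in case (a), and $k+\ell\le R-1$ in case (b).

Write $J=J_{k+\ell}$, $\varepsilon=\varepsilon_{k+\ell}$ and $P_1=P+\varepsilon$. On $J$ the function $P_1$ is nonnegative, and its cell means are within $2\varepsilon$ of the heights. Let $v$ be given by Lemma 1 applied to $P_1$.

Consider an end of $J$ other than $t_0$ or $t_N$. On that side $J\setminus J_k$ consists of $\ell\ge2$ cells. By (2.1), the squared norm of $u-P_1$ on these cells is at most $C(E_{k+\ell}-E_k)+C\varepsilon^2$. Use Lemma 2 on the outer two of them to pass from $v$ on the inside to $u$ on the outside. At an end of $J$ equal to $t_0$ or $t_N$, keep $v$.

This gives a function $w$ that satisfies (1.2) and (1.3), equals $u$ outside $J$, and has
$$\int_J\big((w-P)^{(r)}\big)^2\le C_1(E_{k+\ell}-E_k)+C(k+1)\varepsilon^2, \tag{3.2}$$
where we may take $C_1\ge2$. Integrating by parts $r$ times gives
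$$\int_JP^{(r)}(w-u)^{(r)}=(-1)^r\int_JP^{(2r)}(w-u)=0 .$$
The boundary terms vanish because, at each end of $J$, either $w=u$ nearby or $P$ satisfies the natural conditions. The last integral vanishes because $P^{(2r)}$ is constant on each cell.

The minimality of $u$ now shows that $E_{k+\ell}$ is at most the left side of (3.2). This proves (3.1) with $\vartheta=1-1/C_1$.

By (2.1) on $J_\ell$ and iteration of (3.1),
$$|u-P|_{I_i}^2\le C(E_\ell+\varepsilon_\ell^2)\le C\vartheta^{\nu}E_{\nu\ell}+C\sum_{\mu=1}^{\nu}\mu\,\vartheta^{\mu}\varepsilon_{\mu\ell}^2 .$$
Choose $\theta<1$ with $\theta^{2\ell}>\vartheta$. The sum is then at most $C\max_{|j-i|\le\nu\ell}\theta^{2|j-i|}e_j^2$.

In case (a), let $\nu\to\infty$; the quantity $E_{\nu\ell}$ is eventually constant. In case (b), take $\nu=\lfloor(R-1)/\ell\rfloor$. Lemma 3 gives
$$E_{R-1}\le CR\max_{|j-i|\le R}(d_j+|P|_{I_j})^2,$$
and $R\vartheta^\nu\le C\theta^{2R}$. ∎

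### 3.2. Equi-spaced knots

**THEOREM 1.** *Let $t_j=jh$ with $h=1/N$.*

(a) *For every sample and every $x\in[0,1]$,*
$$|\tilde f_n(x)-\hat f_n(x)|\le C\sup_t\theta^{|t-x|/h}(\hat f_n(t))_- .$$
*Consequently, for every nonnegative function $f$,*
$$|\tilde f_n(x)-f(x)|\le C\sup_t\theta^{|t-x|/h}|\hat f_n(t)-f(t)| .$$

(b) *Let $1\le m\le2r+1$, $1\le p\le\infty$, $\sigma=m-1/p>0$ and $N\asymp n^{1/(2\sigma+1)}$. Then*
$$\sup_{f\in W_p^{(m)}(M)}E(\tilde f_n(x)-f(x))^2=O\big(n^{-2\sigma/(2\sigma+1)}\big),$$
*uniformly for $x$ in compact subsets of $(0,1)$. If $m\le r$, this holds uniformly on $[0,1]$.*

**PROOF.** For (a), take $P=\hat f_n$ in Proposition 1(a), and note that $(\hat f_n)_-\le|\hat f_n-f|$.

For (b), let $x\in I_i$, and let $P$ be the Taylor polynomial of $f$ at $x$ of degree $m-1$. By Hölder's inequality and $f\ge0$,
$$P_-(t)\le|f(t)-P(t)|\le M|t-x|^\sigma . \tag{3.3}$$
In particular $\int_0^1|P|\le1+M$. Hence $|P|$ and $f$ are bounded by $\Lambda=C(1+M)$. Also
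$$e_j\le|d_j-\bar f_j|+2M\big((|j-i|+1)h\big)^\sigma,\qquad E(d_j-\bar f_j)^2\le\frac{\Lambda}{nh},$$
since $ny_j$ is binomial. Bounding the maximum by a sum, we obtain
$$E\max_j\theta^{2|j-i|}e_j^2\le C\Big(M^2h^{2\sigma}+\frac{\Lambda}{nh}\Big),$$
which is of the required order.

If $m\le r$, then $P$ is natural and Proposition 1(a) finishes the proof. Otherwise use Proposition 1(b) with $R=\min(i,N-1-i)$. Its last term is at most $C\theta^R(N+\Lambda)$. This is exponentially small in $N$, uniformly for $x$ in a compact subset of $(0,1)$. ∎

### 3.3. Order statistic knots: the constrained estimate

**THEOREM 2.** *Let the knots satisfy (1.5), and let $f$ be any density on $[0,1]$.*

(a) *With probability one, $\tilde f_n(x)\to F'(x)$ at every $x\in(0,1)$ where $F$ has a finite derivative, and $\int_0^1|\tilde f_n-f|\to0$.*

(b) *Let $x\in(0,1)$ and $f(x)>0$. Suppose that $f$ agrees near $x$ with a function in $W_p^{(m)}$, where $m\le2r+1$ and $\sigma>0$. If $N\asymp n^{1/(2\sigma+1)}$, then*
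$$\tilde f_n(x)-f(x)=O_P\big(n^{-\sigma/(2\sigma+1)}\big).$$

**PROOF.** We work on the event (2.3), and let $I_i$ be a cell containing $x$.

(a) Suppose first that $F'(x)=a>0$, and fix $R\ge r+2$. For large $n$ the cells $I_j$ with $|j-i|\le R$ exist. Their end points $t$ satisfy $F(t)-F(x)=O(1/N)$, and so
$$t-x=(F(t)-F(x))/a+o(1/N).$$
Therefore
$$Na|I_j|\to1,\qquad d_j\to a\qquad(|j-i|\le R). \tag{3.4}$$
Proposition 1(b), with $h=1/(Na)$ and $P\equiv a$, gives $\limsup|\tilde f_n(x)-a|\le Ca\theta^R$. Now let $R\to\infty$.

Suppose next that $F'(x)=0$. Fix $K>0$ and put $h=K/N$. The interval $[x-3h,x+3h]$ has probability $o(1/N)$, so for large $n$ it contains at most one knot. The integral of $\tilde f_n$ over it is then at most $3/N$.

Inside this interval insert an arithmetic progression of knots with difference $h$, passing through the existing knot if there is one. Give each new cell the mass that $\tilde f_n$ gives it. The feasible set shrinks but still contains $\tilde f_n$, so $\tilde f_n$ remains the solution. The new cell containing $x$ and its two neighbors have length $h$, and Lemma 3 gives $\tilde f_n(x)\le C/K$. Now let $K\to\infty$.

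Since $\tilde f_n$ is a density and $F'=f$ almost everywhere, Scheffé's lemma gives convergence in $\mathcal L_1$.

(b) Here constants may depend on $f$ and $x$. Take $R=\lceil\log^2N\rceil$, $h=1/(Nf(x))$, and the Taylor polynomial $P$ of (3.3). The cells with $|j-i|\le R$ shrink to $x$. By (2.3) and the continuity of $f$ near $x$, they are eventually regular, with bounded heights.

For $0\le k\le R$, let $Z_k$ be the supremum of $|(F_n-F)(t)-(F_n-F)(x)|$ over the $t$ with $|F(t)-F(x)|\le2(k+1)/N$. For large $n$,
$$e_j\le CNZ_{|j-i|}+C\big((|j-i|+1)/N\big)^\sigma\qquad(|j-i|\le R).$$
If $G_n$ is a uniform sample cdf, then $(G_n(v)-v)/(1-v)$ is a martingale. Doob's inequality, applied on each side of $x$, gives $EZ_k^2\le C(k+1)/(nN)$.

The first term in Proposition 1(b) is thus $O_P((N/n)^{1/2}+N^{-\sigma})$. The second is $O(\theta^R)=o(N^{-\sigma})$. ∎

### 3.4. Order statistic knots: the unconstrained estimate

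Two functions on $[0,1]$ are *rearrangements* of each other if they have the same distribution under Lebesgue measure. We construct rearrangements of $f$ on the quantile scale.

Put $q_0=1/(f\circ F^{-1})$. Then $q_0>0$ almost everywhere, $\int q_0\le1$, and
$$\int\log^+(1/q_0)=\int f\log^+f .$$
The set $\mathcal R$ of rearrangements of $q_0$ is closed in $\mathcal L_1$. For $q\in\mathcal R$ put $Q(v)=\int_0^vq$. This is the quantile function of the density $f^*$ given by $f^*(Q(v))=1/q(v)$ on $[0,Q(1)]$ and by zero elsewhere. The density $f^*$ is a rearrangement of $f$, because for $\lambda>0$
$$|\{f^*>\lambda\}|=\int_{\{q<1/\lambda\}}q=\int_{\{q_0<1/\lambda\}}q_0=|\{f>\lambda\}| .$$

Let $\eta>0$ be the constant of Lemma 4 below. Let $V\subset(0,1)$ be a closed interval of length $\eta k/N$, and let $V^0\subset V$ be the concentric interval of length $5/(2N)$. Call $V$ an *$(N,k)$-peak* for $q$ if, for some $b>e^{-k/4}$,
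$$\int_{V\setminus V^0}|q-b|<\frac b{100N},\qquad \int_{V^0}q<\frac{3e^{-k}}N . \tag{3.5}$$
Thus on $Q(V)$ the density $f^*$ has a tall spike on a nearly flat background. The next two lemmas are proved in the Appendix.

**LEMMA 4.** *There are $\eta>0$ and $k_0$, depending only on $r$, with the following property. Let $V$ be an $(N,k)$-peak for $q$, with $k\ge k_0$. Let $t_j=Q(v_j)$ for $0<j<N$, where $0=v_0<\dots<v_N=1$. Suppose that all the numbers $N(v_{j+1}-v_j)$ and $Ny_j$ lie in $[0.99,1.01]$. Then $|s|\ge e^{k/4}$ on a subset of $Q(V)$ of measure at least $|Q(V)|/5$.*

For an integer $A\ge k_0$, let $\mathcal G_A$ be the set of $q\in\mathcal R$ with the following property. For some $n\ge A$ there is a finite family of non-overlapping intervals, each of length less than $1/A$ and each an $(N_n,k)$-peak for some $k\ge A$, whose total length exceeds $1-1/A$.

**LEMMA 5.** *If $\int f\log^+f=\infty$ and $N_n\to\infty$, then $\mathcal G_A$ is open and dense in $\mathcal R$.*

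**THEOREM 3.** *Let the knots satisfy (1.5).*

(a) *If $\int f\log^+f<\infty$, then with probability one $\hat f_n(x)\to f(x)$ for almost every $x$ with $f(x)>0$.*

(b) *If $\int f\log^+f=\infty$, then $f$ has a rearrangement $f^*$, depending on $r$ and $(N_n)$, with the following property. For samples from $f^*$, with probability one,*
$$\limsup_n|\hat f_n(x)|=\infty\quad\text{for almost every }x\text{ with }f^*(x)>0 .$$

**PROOF.** (a) Write $s=\hat f_n$. For $0\le j\le N-r-1$, let $B_j$ be the B-spline of degree $r$ and integral one with knots $t_j,\dots,t_{j+r+1}$. Put $\lambda_j=t_{j+r+1}-t_j$, so that $0\le B_j\le(r+1)/\lambda_j$. Since $s$ is natural, $s^{(r)}$ lies in the span of the $B_j$. Its moments are divided differences:
$$D_j=\int B_js^{(r)}=(r+1)!\,[t_j,\dots,t_{j+r+1}]F_n .$$

We use two known facts.

* For arbitrary knots, the spectrum of the Gram matrix of the functions $\lambda_j^{1/2}B_j$ lies in $[c,C]$ (de Boor [2]).
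* The inverse of a positive definite band matrix has entries bounded by $C'\gamma^{|j-k|}$, where $C'$ and $\gamma<1$ depend only on the bandwidth and the spectral bounds (Demko [3]).

Together they give
$$|s^{(r)}|_{I_k}\le C|I_k|^{-1/2}\sum_j\gamma^{|j-k|}\lambda_j^{1/2}|D_j| . \tag{3.6}$$
Work on the event (2.3). For large $n$ we have $1/|I_k|\le2Nd_k$, so the recursion for divided differences gives
$$|D_j|\le CN^r\max_{j\le k\le j+r}d_k^{\,r+1}. \tag{3.7}$$

Let $x\in(0,1)$ be a Lebesgue point of both $f$ and $f\log f$, with $a=f(x)>0$. Let $x\in I_i$, and allow constants to depend on $f$ and $x$. Since $F$ is monotone and $F'(x)>0$, we have $|t-x|\le C|F(t)-F(x)|$ for all $t$. Hence every cell $I_j$ lies within distance $C(|j-i|+1)/N$ of $x$.

Put $g=f\log^+(f/a)$. This function is integrable, and $x$ is a Lebesgue point of it with $g(x)=0$, because
$$g\le|f\log f-a\log a|+|\log a|\,|f-a| .$$
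We claim that, for each $\delta>0$ and all large $n$,
$$N\int_{I_j}g\le\delta(|j-i|+1)\qquad\text{for all }j .$$
For $|j-i|+1\le\kappa N$, with $\kappa$ small, this follows from the Lebesgue point property. For the other $j$ it suffices that $\max_j\int_{I_j}g\to0$. That holds because $\max p_j\to0$ and the finite measure $g\,dx$ is absolutely continuous with respect to $f\,dx$.

Jensen's inequality gives $p_j\log\{p_j/(a|I_j|)\}\le\int_{I_j}g$. So, for large $n$ and all $j$,
$$d_j\le2a\exp\{2\delta(|j-i|+1)\}. \tag{3.8}$$
By (3.4) and (3.6), for $|k-i|\le r$,
$$N^{-r}|s^{(r)}|_{I_k}\le C\sum_j\gamma^{|j-i|}(|j-i|+1)^{1/2}N^{-r}|D_j| .$$
For fixed $j-i$, (3.4) gives $D_j=o(N^r)$. If $2\delta(r+1)<\log(1/\gamma)$, then (3.7) and (3.8) bound the terms by a fixed summable sequence. So the sum tends to zero. Finally, apply (2.1) to $s-a$ after rescaling by $h=1/(Na)$, and use (3.4). This gives $s(x)\to a$.

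(b) By Lemma 5 and Baire's theorem there is $q\in\bigcap_A\mathcal G_A$. Let $f^*$ be the corresponding density, and let $n_A\ge A$ be the sample size in the definition of $\mathcal G_A$. On the event (2.3), Lemma 4 applies at $n=n_A$ for all large $A$.

The function $Q$ is absolutely continuous. Hence, as $A\to\infty$, the images of the peaks have maximal length $o(1)$ and cover all of $[0,Q(1)]$ except a set of measure $o(1)$. For every interval $J\subset[0,Q(1)]$, therefore,
$$|\{x\in J:|\hat f_{n_A}(x)|\ge e^{A/4}\}|\ge|J|/5-o(1).$$
For each $K$, the set $\{x:\sup_n|\hat f_n(x)|\le K\}$ thus occupies at most four fifths of every such $J$. By Lebesgue's density theorem, it meets $[0,Q(1)]$ in a null set. ∎

We close with two explicit examples for $r=1$ and knots (1.5). Both hold on the event (2.3). The knot values $z_j=s(t_j)$ satisfy the usual cubic spline equations
$$\alpha_jz_{j-1}+2z_j+(1-\alpha_j)z_{j+1}=3\{\alpha_jd_{j-1}+(1-\alpha_j)d_j\}. \tag{3.9}$$
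Here $\alpha_j=|I_j|/(|I_{j-1}|+|I_j|)$ for $0<j<N$, $\alpha_0=0$ and $\alpha_N=1$. Diagonal dominance gives $\max|z_j|\le3\max d_j$.

**EXAMPLE 1.** Let $F(x)=(1+\frac12\log(1/x))^{-1/2}$. The density is decreasing, and analytic on $(0,1]$. Hence $\alpha_j\ge1/3$ for $j\ge1$ and large $n$, and
$$d_0=e^{(2+o(1))N^2},\qquad \max_{j\ge1}d_j=e^{(1/2+o(1))N^2}.$$
Solve (3.9) backward for the heights $(1,0,\dots,0)$. This gives $z_j=-\beta_jz_{j-1}$ with $\alpha_j/2\le\beta_j\le1$ for $j\ge2$, and then $z_1\ge3\alpha_1/4$. By linearity, the actual knot values satisfy
$$|z_j|\ge6^{-N}d_0-3\max_{k\ge1}d_k\ge e^{N^2}$$
for all $j\ge1$ and large $n$.

Since $\hat f_n$ is quadratic on each cell, $|\hat f_n|\to\infty$ in measure on $[0,1]$. In contrast, if $N\asymp n^{1/7}$, Theorem 2(b) gives $\tilde f_n(x)-f(x)=O_P(n^{-3/7})$ at every interior point.

**EXAMPLE 2.** Theorem 3(a) extends neither to the set $\{f=0\}$ nor to convergence in $\mathcal L_1$. Let $f=2$ on $[0,\frac14]\cup[\frac34,1]$, and let $I_j$ be the cell containing the gap.

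Suppose that $|s|_{I_j}\to0$ along a subsequence. Then (3.9) gives $z_{j-1}\to6$ and next $z_{j-2}\to-12$. This contradicts $\max|z_k|\le6+o(1)$. As $s$ is a single quadratic on $I_j$, we conclude that $\liminf\int_{1/4}^{3/4}|\hat f_n|>0$.

## APPENDIX

We prove Lemmas 1–5 here. The first three use the following bump functions.

Let $I$ be a regular cell, with $h=1$, and let $P\ge0$ be a polynomial of degree at most $2r$ on $I$. By Markov's inequality, $P\ge|P|_I/2$ on a subinterval of length $3c_0$, where $c_0=c_0(r)$. Let $b_I$ be a smooth nonnegative function of integral one, supported in the middle third of this subinterval. We may take $b_I$ and its first $2r$ derivatives to be bounded by $C_0=C_0(r)$. It vanishes within distance $c_0$ of the ends of $I$.

All cutoff functions $\chi$ below are smooth, with values in $[0,1]$.

**PROOF OF LEMMA 1.** If $\varepsilon=0$, take $v=P$. Otherwise call a cell $I\subset J$ *low* if $|P|_I\le8C_0\varepsilon$, and *high* if not.

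On a low cell $I_j$ put $v=y_jb_{I_j}$. Since $y_j\le C\varepsilon$ and $\|P\|_{I_j}\le C\varepsilon$, the required bound holds there.

On a high cell $I=I_j$, start with $P$ and modify it near each end point $t$ shared with a low cell. Because $P\in C^{2r-1}$, its derivatives at $t$ of orders $0,\dots,2r-1$ are bounded by $C\varepsilon$. So on $I$
$$P(x)=\beta(x-t)^{2r}+T(x),\qquad |T|_I+\|T\|_I\le C\varepsilon .$$
Nonnegativity of $P$ at the other end of $I$ gives $\beta\ge-C\varepsilon$. Hence $P^*=\max(\beta,0)(x-t)^{2r}$ is nonnegative and within $C\varepsilon$ of $P$ in both norms.

Replace $P$ by $\chi P^*+(1-\chi)P$, where $\chi=1$ near $t$ and $\chi=0$ beyond distance $\lambda$ from $t$. Choose $\lambda=\lambda(r)<c_0$ so small that the integral changes by at most $\varepsilon$.

After at most two such modifications, the function is nonnegative and still equals $P$ on the support of $b_I$. Its integral is within $4\varepsilon$ of $y_j$. Add the multiple of $b_I$ that makes the integral $y_j$, and call the result $v$. Since $4C_0\varepsilon<|P|_I/2$, we have $v\ge0$. Also $\|v-P\|_I\le C\varepsilon$.

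Near a knot between two high cells, $v=P$. At every other interior knot of $J$, the function $v$ and its first $r-1$ derivatives vanish from both sides. So $v\in W_2^{(r)}(J)$. ∎

**PROOF OF LEMMA 2.** Put $\delta=\|g-P\|_J+\|v-P\|_J$. Let $\chi$ be a cutoff on $I$, equal to one near the outer end and to zero near the common knot. Let $K=K(r)$ be large.

Suppose first that $|P|_I>K\delta$. Put $w=v$ on $I'$, and on $I$ put
$$w=\chi g+(1-\chi)v+b_I\int_I\chi(v-g).$$
The integrals are correct, and $|w-P|_J+\|w-P\|_J\le C\delta$ with $C$ independent of $K$. Off the support of $b_I$ we clearly have $w\ge0$. On that support $w\ge(K/2-C)\delta$, which is nonnegative for $K$ large. The case $|P|_{I'}>K\delta$ is symmetric.

In the remaining case $\|P\|_J\le C\delta$, so $\|g\|_J+\|v\|_J\le C\delta$. On $I$ put
$$w=\chi g+b_I\int_I(1-\chi)g,$$
and define $w$ on $I'$ from $v$ in the same way. All terms are nonnegative, $w$ vanishes near the common knot, and $\|w\|_J\le C\delta$. ∎

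**PROOF OF LEMMA 3.** Put $Y=y_{j-1}+y_j+y_{j+1}$. Since $u\ge0$, this is the $\mathcal L_1$ norm of $u$ on the three cells. For $0\le a\le\frac12$, let $J_a$ be the $a$-neighborhood of $I_j$, and put $\Phi(a)=\int_{J_a}(u^{(r)})^2$.

Given $a<a'\le\frac12$, take a cutoff $\chi$ equal to one on $J_a$ and supported in $J_{a'}$, with $|\chi^{(\nu)}|\le C(a'-a)^{-\nu}$ for $\nu\le r$. Using the bumps for $P\equiv1$, put
$$g=(1-\chi)u,\qquad B=\sum_{|k-j|\le1}b_{I_k}\int_{I_k}\chi u .$$
Then $g+B$ satisfies (1.2) and (1.3). Moreover $\int(B^{(r)})^2\le CY^2$, and
$$\Big|\int g^{(r)}B^{(r)}\Big|=\Big|\int gB^{(2r)}\Big|\le CY^2 .$$
Use the minimality of $u$, then Leibniz's rule and (2.2) on the two components of $J_{a'}\setminus J_a$. This gives
$$\Phi(a')\le\int_{J_{a'}\setminus J_a}(g^{(r)})^2+CY^2\le C_2\{\Phi(a')-\Phi(a)\}+C(a'-a)^{-2r-1}Y^2,$$
where we may take $C_2\ge2$. With $\rho=1-1/C_2$, it follows that
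$$\Phi(a)\le\rho\,\Phi(a')+C(a'-a)^{-2r-1}Y^2 .$$
As in Giaquinta and Giusti [6], iterate along $a_\nu=(1-\tau^\nu)/2$, where $\rho<\tau^{2r+1}<1$. Since $\Phi(\frac12)$ is finite, we obtain $\Phi(0)\le CY^2$. The lemma follows from (2.2) and the bound $|u|_{I_j}\le C\|u\|_{I_j}$. ∎

**PROOF OF LEMMA 4.** Consider only the cells with $[v_j,v_{j+1}]\subset V$. Call such a cell *short* if the part of $[v_j,v_{j+1}]$ outside $V^0$ has length less than $0.1/N$, and *ordinary* if not.

The short cells are consecutive. There are at most two, since $3\times0.89>2.5$. At least one has $[v_j,v_{j+1}]\subset V^0$, since $2\times1.01<2.5$. By (3.5), its height is at least $0.33e^k$.

Rescale the $x$-axis so that $b/N$ becomes the unit of length. For large $k$, (3.5) shows that all the cells considered have length at most $2$. The ordinary ones have length at least $0.09$ and height at most $12/b\le12e^{k/4}$.

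Let $J$ be the union of the short cells, and let $H$ be the maximum of $|s|$ on the two ordinary cells adjoining $J$. We claim that $|s|_J\le CH$.

At both ends of $J$, the derivatives of $s$ of orders $0,\dots,2r-1$ are bounded by $CH$. Put $\psi=s^{(2r-2)}$. On $J$ the function $\psi'$ is continuous and piecewise linear, with at most one interior break $\tau$. If there is a break, the trapezoid rule gives
$$\int_J\psi'=\tfrac12|J|\psi'(\tau)+O(H),$$
and the left side is $O(H)$. So in either case $|J|\,|\psi'|_J\le CH$, and hence $|\psi|_J\le CH$. Integrating $2r-2$ times from an end of $J$ proves the claim. It follows that $H\ge ce^k$.

Next let $I$ and $I'$ be adjacent ordinary cells with common knot $t$. On $I'$ we have $s=\pi+\beta(x-t)^{2r}$, where $\pi$ is the polynomial that represents $s$ on $I$. Here $|\pi|_{I'}\le C|s|_I$, and $\beta$ is determined by the height of $I'$. Therefore
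$$|s|_{I'}+e^{k/4}\le C_3\big(|s|_I+e^{k/4}\big),$$
with $C_3=C_3(r)>1$. The same holds with $I$ and $I'$ interchanged.

Choose $\eta$ so that $C_3^{\eta}\le e^{1/4}$. On the side of $J$ where $H$ is attained there are at most $\eta k$ ordinary cells. On each of them
$$|s|_I\ge ce^{3k/4}-e^{k/4}\ge e^{k/2}$$
for large $k$. By Remez's inequality, $|s|\ge c|s|_I\ge e^{k/4}$ on at least half of each such cell.

By (3.5), these cells have total length $\eta k/2+O(1)$, while $Q(V)$ has length $\eta k+O(1)$. The conclusion follows for $k\ge k_0$. ∎

**PROOF OF LEMMA 5.** The set $\mathcal G_A$ is open because the inequalities (3.5) are strict.

For density, fix $q\in\mathcal R$. Take an integer $A'\ge A$ so large that $\Omega=\{q>e^{-A'/4}\}$ has measure greater than $1-1/A$. Put $S_k=\{e^{-k-1}<q\le e^{-k}\}$. Infinite entropy means that $\sum_{k\ge1}k|S_k|=\infty$. So for some $A''$ we can split $[0,1]$ into consecutive intervals $U_k$, $A'\le k\le A''$, possibly degenerate, with
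$$|U_k|\le\tfrac25\eta k|S_k| .$$
Let $S$ be the union of these $S_k$. It is disjoint from $\Omega$.

For large $N=N_n$, fill the interior of each $U_k$ with consecutive blocks $V$ of length $\eta k/N$, leaving remainders of length $O(1/N)$ at the ends. Let $T_k$ be the union of their central parts $V^0$, and put $T=\bigcup T_k$. Then $|T_k|\le|S_k|$.

Choose $S_k'\subset S_k$ with $|S_k'|=|T_k|$, and define $q_N$ as follows.

* On $T_k$ it has the distribution that $q$ has on $S'_k$.
* On $S\setminus T$ it has the distribution that $q$ has on $(S\cup T)\setminus\bigcup S_k'$.
* Elsewhere it equals $q$.

Then $q_N\in\mathcal R$ and $\|q_N-q\|_1\le2\int_{S\cup T}q$. Since $|S\cup T|\le2|\{q\le e^{-A'}\}|$, this distance is as small as we wish, uniformly in $N$, when $A'$ is large. It remains to show that $q_N\in\mathcal G_A$ for large $n$, with $A'$ and $A''$ fixed.

Every block satisfies the second inequality in (3.5) for $q_N$. For the first, let $v\in\Omega$ lie in the block $V$, and take $b=q(v)>e^{-k/4}$. Then
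$$N\int_{V\setminus V^0}|q_N-b|\le N\int_V|q-b|+Nb|V\cap S|+N\int_{V\cap S}q_N . \tag{A.1}$$
Almost every $v\in\Omega$ lies in a block for all large $N$. By Lebesgue's differentiation theorem, the first two terms on the right tend to zero for almost every such $v$.

For the third term, let $\mathcal B_N$ be the union of the blocks with $|V\cap S|\le|V|/2$. Almost every point of $\Omega$ is eventually in $\mathcal B_N$, and almost every point of $S$ is eventually outside it. Thus $|S\cap\mathcal B_N|\to0$. The functions $q_N$ have a common distribution and so are uniformly integrable. Hence $\int_{S\cap\mathcal B_N}q_N\to0$.

Blocks have length at most $\eta A''/N$. So the third term in (A.1), regarded as a function of $v$, has integral over $\mathcal B_N$ at most $\eta A''\int_{S\cap\mathcal B_N}q_N$. It therefore tends to zero in measure on $\Omega$.

Since $b>e^{-A'/4}$ on $\Omega$, the blocks that are peaks for $q_N$ cover all of $\Omega$ except a set of measure $o(1)$. Their total length eventually exceeds $1-1/A$, and their individual lengths tend to zero. ∎
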